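# Minimax Regret of Online LQR Control with Inaccurate Cost and Disturbance Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online linear quadratic regulator (LQR) control with $W$-step predictions, where the predictions of both the disturbances and the cost matrices may be inaccurate. Zhang, Li and Li bounded the dynamic regret of model predictive control (MPC) for exact cost predictions. We show that inaccurate cost predictions can make this regret exponential in the time horizon. We then prove a regret bound for a tracking form of MPC that requires neither small errors nor a long window. For each nondegenerate system with unrestricted disturbance directions, we determine the minimax regret as a function of the errors at all lead times, up to a factor that depends only on the system and the cost bounds. For bounded disturbances, one controller attains this value without knowing the errors, at an additive cost of order $\log W$. This cost is unavoidable.

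## I. Introduction

We study the finite-horizon LQR problem

$$
\min_{u_1,\dots,u_{T-1}}\ \sum_{t=1}^{T-1}\big(x_t^\top Q_tx_t+u_t^\top R_tu_t\big)+x_T^\top Q_Tx_T
\quad\text{s.t.}\quad x_{t+1}=Ax_t+Bu_t+w_t, \tag{1}
$$

where $w_t=B_dd_t$ is the effect of a disturbance $d_t$. The system matrices are known, while the costs and disturbances are revealed online. At time $t$ the controller receives predictions $w_{s|t},Q_{s|t},R_{s|t}$ for $t\le s\le t+W$. We call $s-t$ the *lead* of a prediction. Our question is how the accuracy at each lead determines the best achievable dynamic regret.

Zhang, Li and Li [1] analyzed MPC for this problem with exact cost predictions. Writing $D^2=\|x_1\|^2+\sum_t\|w_t\|^2$, their main theorem states, up to constant factors, that

$$
\mathrm{Regret}(\mathrm{MPC})\lesssim
\Big[\gamma^W+\rho^W+\gamma\frac{\rho^W-\gamma^W}{\rho-\gamma}\Big]^2D^2
+\sum_{t}\sum_{k=0}^{W}\rho^{k}\|w_{t+k|t}-w_{t+k}\|^2. \tag{2}
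$$

Here $\rho<1$ is a Lyapunov estimate of the closed-loop decay, and $\gamma<1$ is a contraction factor of the Riccati map. They give no lower bound, and they leave inaccurate cost predictions open.

Several related works assume that the predictions are exact. Upper and lower bounds are known for fixed quadratic costs [2] and for tracking problems [3], and [4] treats time-varying dynamics. Chen, Molloy, Summers and Shames [5] consider an exact preview of the costs in (1). They re-solve the problem from the initial state at each step and track the resulting trajectory. We use their control law.

The closest result on inaccurate cost predictions is due to Lin, Hu, Qu, Li and Wierman [6, Thm. 4.2]. Their bound has the form $O(\sqrt{T\mathcal E}+\mathcal E)$, where $\mathcal E$ is a discounted sum of squared errors plus a truncation term. It requires a sufficiently long window and sufficiently small errors. It also covers errors in the dynamics, which we do not consider. For smoothed online optimization, Li and Li [7] give lead-weighted error bounds and a lower bound in a special case. Learning how far to trust predictions is studied in [8], [9]. Xu [10] shows that, for strongly convex costs, one can compete with any $N$ policies with bounded trajectories at an additive cost $O(\log N)$.

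**Contribution.** Let $E_k$ and $F_k$ denote the total disturbance error and cost error at lead $k$, defined in (3). We improve (2) in three ways.

1. We prove that $\sqrt{\mathrm{Regret}}\lesssim r^{W}D+\sum_{k\le W}r^k(E_k+F_k)$ for all admissible predictions, where $r\le\rho$ (Theorem 1). With exact cost predictions, this bound also holds for the MPC of [1] and implies (2). With inaccurate cost predictions, that controller can be unstable (Proposition 3).
2. For each nondegenerate system with $B_d$ of full row rank, we determine the minimax regret for every profile of errors, up to constant factors (Theorem 2). The answer is the bound above with each error replaced by the smallest of $D$ and the errors at the same or a longer lead.
3. We attain this value without knowing the profile, at an additive cost of order $\log W$ that does not depend on $T$. We show that this order is optimal (Theorem 3).

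The main tool is an exact identity for the effect of prediction errors of any size on the optimal trajectory. It yields both the upper and the lower bounds.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm. For sequences, $\langle z,z'\rangle=\sum_tz_t^\top z'_t$ and $\|z\|^2=\langle z,z\rangle$. The *plant* is the tuple $(A,B,Q_{\min},Q_{\max},R_{\min},R_{\max})$ of Section II. We write $a\lesssim a'$ if $a\le\alpha a'$ for a constant $\alpha$ that depends only on the plant, and $a\asymp a'$ if also $a'\lesssim a$. These constants never depend on $T$, $W$, the disturbances or the predictions.

## II. Problem Setup and Preliminaries

### A. Problem Formulation: Online LQR with Inaccurate Predictions

Let $x_t\in\mathbb R^n$, $z_t=(x_t,u_t)$ and $C_t=\mathrm{diag}(Q_t,R_t)$. We fix $u_T=0$, $w_T=0$ and $R_T=R_{\max}$, and treat these as known. The cost in (1) is then $\langle Cz,z\rangle=\sum_{t=1}^Tz_t^\top C_tz_t$.

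**Assumption 1.** $(A,B)$ is stabilizable. To exclude a trivial case, $A\ne0$.

**Assumption 2.** All true and predicted cost matrices are *admissible*, meaning that $0\prec Q_{\min}\preceq Q\preceq Q_{\max}$ and $0\prec R_{\min}\preceq R\preceq R_{\max}$.

The controller knows the plant, $T$ and $W$. At each time $t<T$:

- it observes $x_t$ and receives $(w_{s|t},C_{s|t})$ for $t\le s\le\min\{t+W,T\}$;
- it chooses $u_t$;
- the state is updated, and $(w_t,C_t)$ is revealed.

Our lower bounds remain valid if $(w_t,C_t)$ is revealed before $u_t$ is chosen. An *instance* consists of $x_1$, the true data and all predictions. Let $z^*$ be the optimal trajectory of (1). The dynamic regret of a controller with trajectory $z$ is

$$
\mathrm{Regret}=\langle Cz,z\rangle-\langle Cz^*,z^*\rangle .
$$

For $0\le k\le W$, let $(w_s^{(k)},C_s^{(k)})$ be the prediction of stage $s$ issued at time $\max\{1,s-k\}$. The errors at lead $k$ are

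$$
E_k^2=\sum_{s=1}^T\|w_s^{(k)}-w_s\|^2,\qquad
F_k^2=\sum_{s=1}^T\|(C_s^{(k)}-C_s)z_s^*\|^2. \tag{3}
$$

Thus $F_k$ measures the error in the predicted cost gradients along the optimal trajectory, in the spirit of [11]. It does not depend on the controller. Section IV translates our upper bound into matrix norms.

### B. Preliminaries: Optimal Offline Controller

Let $P_{\max}$ be the positive definite solution of the algebraic Riccati equation for $(Q_{\max},R_{\max})$, and let $K$ be the associated gain. Put

$$
\mathcal P=\{P:Q_{\min}\preceq P\preceq P_{\max}\},\qquad
\tau^2=\frac{\lambda_{\max}(P_{\max})}{\lambda_{\min}(Q_{\min})},\qquad \rho^2=1-\tau^{-2}\in(0,1).
$$

Given admissible stage costs and a terminal weight $P_T\in\mathcal P$, define

$$
\begin{aligned}
K_t&=(R_t+B^\top P_{t+1}B)^{-1}B^\top P_{t+1}A,\\
L_t&=A-BK_t=(I+BR_t^{-1}B^\top P_{t+1})^{-1}A,\\
P_t&=Q_t+K_t^\top R_tK_t+L_t^\top P_{t+1}L_t .
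\end{aligned}
$$

Let $\Phi(s,t)=L_{s-1}\cdots L_t$, with $\Phi(t,t)=I$, and set $K_T=0$. The following facts are standard; compare [1, Props. 1 and 2].

**Proposition 1.**

(i) $P_t\in\mathcal P$, $L_t^\top P_{t+1}L_t\preceq\rho^2P_t$, and $\|\Phi(s,t)\|\le\tau\rho^{s-t}$.

(ii) The optimal input is $u_t^*=-K_tx_t^*-\sum_{s=t}^{T-1}G_{t,s}w_s$, where

$$
G_{t,s}=(R_t+B^\top P_{t+1}B)^{-1}B^\top\Phi(s+1,t+1)^\top P_{s+1}.
$$

(iii) $\|z^*\|\lesssim D$. If $\|x_1\|$ and all $\|w_t\|$ are at most $b$, then $\max_t\|z_t^*\|\lesssim b$.

Part (i) follows from monotonicity of the Riccati map and $P_t-Q_t\preceq\rho^2P_t$. Part (ii) is [1, Prop. 1]. For (iii), substitute (ii) into the dynamics and apply (i) and Young's convolution inequality.

Let $\mathcal Z$ be the linear space of trajectories with zero initial state and no disturbances. A feasible trajectory $z^*$ is optimal exactly when $\langle Cz^*,\zeta\rangle=0$ for all $\zeta\in\mathcal Z$. Since $z-z^*\in\mathcal Z$, every controller satisfies

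$$
\mathrm{Regret}=\langle C(z-z^*),z-z^*\rangle\asymp\|z-z^*\|^2. \tag{4}
$$

Matching bounds require the true decay rate of $\Phi$, which $\rho$ only estimates. Let $\mathcal V=\mathrm{range}[B,AB,\dots,A^{n-1}B]$. This subspace is invariant under every $L_t$. Define

$$
g_k=\max\big\{\|\Phi(k+1,1)x\|:\ x\in\mathcal V,\ \|x\|\le1,\ C_1,\dots,C_k\text{ admissible},\ P_{k+1}\in\mathcal P\big\}.
$$

Every intermediate $P_t$ lies in $\mathcal P$, so $g_{k+l}\le g_kg_l$. By Fekete's lemma,

$$
\theta:=\lim_{k\to\infty}g_k^{1/k}=\inf_{k\ge1}g_k^{1/k}\le\rho .
$$

We call the plant *nondegenerate* if $Q_{\min}\prec Q_{\max}$ and $AB\neq0$.

**Proposition 2 (Exact Decay Rate).** For a nondegenerate plant, $\theta>0$ and $g_k\asymp\theta^k$. Moreover, for every $T\ge3$ there are admissible costs $C_1,\dots,C_T$ and a unit vector $v$ such that, with $P_T=Q_T$,

$$
\|\Phi(s,2)Bv\|\gtrsim\theta^s\qquad(2\le s\le T). \tag{5}
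$$

From now on, $r=\theta$ if the plant is nondegenerate, and $r=\rho$ otherwise. In both cases $0<r\le\rho<1$ and $g_k\lesssim r^k$.

## III. Model Predictive Control

Stages beyond the window are assigned *default data*, which we regard as the prediction of lead $W+1$:

$$
w_s^{(W+1)}=0,\qquad C_s^{(W+1)}=\mathrm{diag}(Q_{\max},R_{\max})\ \ (s<T),\qquad C_T^{(W+1)}=\mathrm{diag}(P_{\max},R_{\max}).
$$

Extending (3) to this lead gives $E_{W+1}\le D$ and $F_{W+1}\lesssim D$.

The *model at time $t$* is the data sequence $(\hat w_{s|t},\hat C_{s|t})_{s=1}^T$ that consists of the true data for $s<t$, estimates for $t\le s\le t+W$, and the default data afterwards. The *plain* estimates are the latest predictions $(w_{s|t},C_{s|t})$.

MPC uses the plain estimates, minimizes the model's remaining cost from the current state $x_t$, and applies the first input. The default stages amount to the terminal cost $x^\top P_{\max}x$. For exact cost predictions this is therefore the controller of [1]. Its stability depends on that exactness.

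**Proposition 3 (Instability of MPC).** There is a nondegenerate plant with $A^2=0$ that has the following property. For all $W\ge2$ and $T\ge3$, some instance with $D=1$, $E_k=0$ and $F_k\le65$ for all $k\le W$ satisfies $\mathrm{Regret}(\mathrm{MPC})\ge4^{T-2}$.

The example is given in Section V. The failure occurs because the predictions determine the feedback gain. The control law of [5] avoids this, since its feedback gain is fixed.

> **Algorithm 1: Tracking MPC.** For $t=1,\dots,T-1$:
>
> 1. Observe $x_t$, receive the predictions, and form the model at time $t$.
> 2. Compute the model's optimal trajectory from the state $x_1$ at time $1$. Let $(\hat x_t,\hat u_t)$ be its value at stage $t$.
> 3. Apply $u_t=\hat u_t-K(x_t-\hat x_t)$.

The estimates in Step 1 need not be the plain ones. At time $t$, the predictions $(w_{t+k}^{(j)},C_{t+k}^{(j)})$ with $k\le j\le W+1$ are all available for stage $t+k$. The following rule combines them by exponential weights [12].

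> **Algorithm 2: Adaptive estimates.** The input is a bound $b>0$ on $\|x_1\|$ and all $\|w_t\|$. Disturbance predictions are projected onto the ball of radius $b$ on arrival. At time $t$:
>
> 1. Compute the optimal trajectory $\tilde z^{\,t}$ from $x_1$ for the true data before stage $t$ and the default data from stage $t$ on.
> 2. For $0\le j\le W+1$, compute the scores
> $$S_j^w(t)=\sum_{s<t}\|w_s^{(j)}-w_s\|^2,\qquad S_j^c(t)=\sum_{s<t}\|(C_s^{(j)}-C_s)\tilde z_s^{\,t}\|^2 .$$
> 3. For $0\le k\le\min\{W,T-t\}$, let $\hat w_{t+k|t}$ be the weighted average of $w_{t+k}^{(j)}$ over $k\le j\le W+1$, with weights proportional to $\exp\big(-S_j^w(t)/((k+1)b^2)\big)$. Form $\hat C_{t+k|t}$ in the same way from $C_{t+k}^{(j)}$ and $S_j^c(t)$.

## IV. Dynamic Regret Analysis

**Theorem 1 (Upper Bound).** For every $W\ge0$ and every instance, Algorithm 1 with the plain estimates satisfies

$$
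\sqrt{\mathrm{Regret}}\ \lesssim\
\underbrace{r^{W}D}_{\text{Part I}}
+\underbrace{\sum_{k=0}^Wr^kE_k}_{\text{Part II}}
+\underbrace{\sum_{k=0}^Wr^kF_k}_{\text{Part III}}. \tag{6}
$$

If the cost predictions are exact, then MPC also satisfies (6), and Part III vanishes.

To state the optimal bound, put

$$
E_k^\downarrow=\min\{D,E_k,E_{k+1},\dots,E_W\},\qquad F_k^\downarrow=\min\{D,F_k,F_{k+1},\dots,F_W\}
$$

for $k\le W$, and $E_k^\downarrow=F_k^\downarrow=D$ for $k>W$. Define

$$
\mathcal B(D,E,F)=\Big[\sum_{k=0}^\infty r^k\big(E_k^\downarrow+F_k^\downarrow\big)\Big]^2. \tag{7}
$$

**Theorem 2 (Minimax Regret).** Let the plant be nondegenerate, let $B_d$ have full row rank, and let $T\ge W+3$. Fix any nonnegative budgets $\bar D$, $(\bar E_k)_{k=0}^W$ and $(\bar F_k)_{k=0}^W$. Let $\mathcal I$ be the set of instances with $D\le\bar D$, $E_k\le\bar E_k$ and $F_k\le\bar F_k$ for all $k\le W$. Then

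$$
\inf_\pi\ \sup_{\mathcal I}\ \mathbb E\,\mathrm{Regret}(\pi)\ \asymp\ \mathcal B(\bar D,\bar E,\bar F).
$$

The infimum is over all online controllers, which may be randomized and may know the budgets.

**Theorem 3 (Unknown Errors).** Consider instances in which $\|x_1\|$ and all $\|w_t\|$ are at most $b$.

(a) Algorithm 1 with the estimates of Algorithm 2 satisfies, on every such instance,

$$
\mathrm{Regret}\lesssim\mathcal B(D,E,F)+b^2\log(W+2).
$$

(b) Let the plant be nondegenerate and let $B_d$ have full row rank. There is $c>0$, depending only on the plant, such that the following holds for every $M>0$, all sufficiently large $W$, and $T\ge2W+2$. For every online controller, some such instance satisfies

$$
\mathbb E\,\mathrm{Regret}\ge M\,\mathcal B(D,E,F)+c\,b^2\log W .
$$

We discuss these bounds before turning to the proofs.

**The rate $\theta$.** Theorem 1 implies (2). Indeed, Part I is at most $\rho^WD$. For Part II, Cauchy–Schwarz and (3) give

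$$
\Big(\sum_{k\le W}r^kE_k\Big)^2\le\frac1{1-\rho}\sum_{k\le W}\rho^kE_k^2
\le\frac1{(1-\rho)^2}\sum_t\sum_{k\le W}\rho^k\|w_{t+k|t}-w_{t+k}\|^2 .
$$

The factor $\gamma$ no longer appears. For a nondegenerate plant, a squared error at lead $k$ alone has weight $\theta^{2k}$ instead of $\rho^k$. The rate $\theta$ can be much smaller than $\rho$ (Section V), and Theorem 2 shows that it cannot be lowered.

**Impact of prediction errors.** Cost errors and disturbance errors enter (7) in the same way. Errors at different leads also reinforce each other. For example, if $\bar E_k=\theta^{W+1-k}\bar D$ and $\bar F=0$, the minimax regret has order $(W+1)^2\theta^{2W}\bar D^2$. Adding the squared contributions would miss a factor of $W+1$.

Cost errors can also be measured in matrix norm. By Proposition 1(iii), Part III can be bounded using either of

$$
F_k\lesssim D\max_s\|C_s^{(k)}-C_s\|,\qquad
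F_k^2\lesssim b^2\sum_s\|C_s^{(k)}-C_s\|^2 .
$$

The second is the type of error measure used in [6]. The resulting regret is quadratic in the errors, with no $\sqrt{T\mathcal E}$ term and no smallness condition. Remark 1 in the Appendix shows that the weight $\theta^k$ is also sharp for the first measure.

**Choice of $W$.** Extending the window never increases (7), however poor the added predictions are. For nondecreasing errors, (7) gives a rule that is minimax optimal up to constants: use a lead as long as its error is below $D$, with separate cutoffs for costs and disturbances. For general profiles, an older prediction should be used whenever its lead is more accurate.

Theorem 3 makes these choices online. There are exponentially many in $W$, so treating each as a separate policy in [10] would give an additive term of order $W$ instead of $\log W$.

### A. Outline of the Proofs

Complete proofs are in the Appendix. They consist of four steps.

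***Step 1: An exact error formula.*** Hats mark quantities computed from the data $(\hat w,\hat C)$.

**Lemma 1.** Consider two problems on stages $t_0,\dots,T$ with the same initial state, admissible stage costs, and terminal weights in $\mathcal P$. Let their data be $(w,C)$ and $(\hat w,\hat C)$, and their optimal trajectories $z^*$ and $\hat z$. Suppose that the data agree before stage $t$, where $t_0\le t<T$. Put $e_s=\hat w_s-w_s$ and $f_s=(\hat C_s-C_s)z_s^*$. Then

$$
\|\hat z_t-z_t^*\|\lesssim\sum_{s=t}^Tr^{s-t}\big(\|e_s\|+\|f_s\|\big). \tag{8}
$$

Suppose further that $t=t_0$. For an input vector $v$, let $\zeta_t=(0,v)$, and for $s>t$ let $\xi_s=\hat\Phi(s,t+1)Bv$ and $\zeta_s=(\xi_s,-\hat K_s\xi_s)$. Then

$$
v^\top(\hat R_t+B^\top\hat P_{t+1}B)(u_t^*-\hat u_t)=\sum_{s=t}^T\zeta_s^\top f_s+\sum_{s=t}^{T-1}\xi_{s+1}^\top\hat P_{s+1}e_s. \tag{9}
$$

***Step 2: From errors to regret.*** Summing (8) over time and using the stability of $A-BK$ gives the next lemma, from which the upper bounds follow.

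**Lemma 2.** Run Algorithm 1 with any estimates that have admissible stage costs and terminal weights in $\mathcal P$. For $k\ge0$, let

$$
\hat E_k^2=\sum_t\|\hat w_{t+k|t}-w_{t+k}\|^2,\qquad
\hat F_k^2=\sum_t\|(\hat C_{t+k|t}-C_{t+k})z_{t+k}^*\|^2,
$$

where the sums are over $1\le t<T$ with $t+k\le T$. Then $\sqrt{\mathrm{Regret}}\lesssim\sum_{k\ge0}r^k(\hat E_k+\hat F_k)$.

***Step 3: The lower bound.*** We apply (9) to the costs of Proposition 2 and choose errors that make all its terms nonnegative. This produces two instances that the controller cannot distinguish and whose optimal inputs are far apart. For cost errors, the disturbances must also be designed, so that the optimal trajectory points in the required directions.

***Step 4: Adaptation.*** The losses that define $F_k$ involve $z^*$ and cannot be observed online. By (8), replacing $z^*$ with $\tilde z^{\,t}$ changes each *cumulative* loss by only $O(b^2)$. This is enough for exponential weights.

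## V. Examples

**A scalar plant.** Let the plant be scalar and nondegenerate, and let $P^\circ$ solve the Riccati equation for $(Q_{\min},R_{\max})$. Then

$$
\theta=\frac{|A|R_{\max}}{R_{\max}+B^2P^\circ}.
$$

To see this, fix the terminal weight at $P^\circ$. By (13) below, this changes $g_k$ by at most a constant factor. For fixed $R_t$, each $|L_t|=|A|R_t/(R_t+B^2P_{t+1})$ is largest when all state weights equal $Q_{\min}$. With that choice, the identity $P_t=Q_t+AP_{t+1}L_t$ gives

$$
|\Phi(k+1,1)|\asymp|A|^{-k}\prod_{t=1}^k\big(1-Q_{\min}/P_t\big).
$$

The product is largest when every $R_t=R_{\max}$, and in that case $P_t=P^\circ$ for all $t$.

For $A=B=R_t=1$ and $Q_t\in[1,100]$, we get $\theta=(3-\sqrt5)/2\approx0.382$, whereas $\rho\approx0.995$. The truncation term in the regret improves from about $0.990^W$ in (2) to $0.146^W$. The weight of a squared error at lead $k$ improves from about $0.995^k$ to $0.146^k$.

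**An unstable MPC loop (proof of Proposition 3).** Let

$$
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad
\tilde Q=\begin{bmatrix}65&-8\\-8&2\end{bmatrix},
$$

with $Q_{\min}=I$, $Q_{\max}=66I$ and $R_{\min}=R_{\max}=1$. The eigenvalues of $\tilde Q$ are $1$ and $66$, so it is admissible. Take $x_1=(0,1)$, $w_t=0$ and $Q_t=I$. All predictions are exact, except that $Q_{t+1|t}=\tilde Q$ for every $t$.

The optimal inputs are zero, $x_2^*=(1,0)$, and $x_t^*=0$ for $t\ge3$. Hence $F_k\le65$, and Theorem 1 bounds the regret of Algorithm 1 by a constant.

Now consider MPC at a time $t\le T-2$. Every matrix $A^\top XA$ is a multiple of $\mathrm{diag}(0,1)$. The model therefore has $\hat P_{t+2}=\mathrm{diag}(1,p)$ for some $p\ge1$, which gives

$$
\hat P_{t+1}=\tilde Q+\mathrm{diag}(0,1),\qquad \hat K_t=\begin{bmatrix}0&-2\end{bmatrix}.
$$

Thus MPC doubles the second state coordinate at each step, and $u_t=2^t$ for $t\le T-2$. By (4), its regret is at least $4^{T-2}$. ∎

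## VI. Conclusion

We have determined the minimax regret of online LQR in terms of the cost and disturbance errors at every lead, and the order of the additional cost of not knowing these errors. The upper bounds hold for all plants satisfying Assumptions 1 and 2. The matching lower bounds require a nondegenerate plant and $B_d$ of full row rank. The constants depend on the plant and have not been optimized. Open questions include the minimax regret for rank-deficient $B_d$, the efficient computation of $\theta$ in higher dimensions, and inaccurate predictions of the dynamics.

## Appendix

Throughout, $\mu=\min\{\lambda_{\min}(Q_{\min}),\lambda_{\min}(R_{\min})\}$ and $\sigma=\tfrac12\lambda_{\min}(Q_{\max}-Q_{\min})$.

### A. Proof of Lemma 1

Let $\zeta$ and $\zeta'$ be undisturbed trajectories on stages $s,\dots,T$, starting from states $\xi$ and $\xi'$. If $\zeta$ is optimal for $\hat C$, then

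$$
\sum_{i=s}^T\zeta_i^\top\hat C_i\zeta'_i=\xi^\top\hat P_s\xi'. \tag{10}
$$

Indeed, $\zeta$ is $\hat C$-orthogonal to all undisturbed trajectories starting from zero. We may therefore replace $\zeta'$ by the optimal trajectory from $\xi'$. Then (10) is the polarization of the value function.

Let $\mathcal Z$ now refer to stages $t_0,\dots,T$, and put $\delta=\hat z-z^*$. Subtracting the two optimality conditions gives

$$
\langle\hat C\delta,\zeta\rangle=-\langle f,\zeta\rangle\qquad\text{for all }\zeta\in\mathcal Z .
$$

Fix a vector $p$, and let $\zeta$ minimize $\frac12\langle\hat C\zeta,\zeta\rangle-p^\top\zeta_t$ over $\mathcal Z$. Equivalently,

$$
\langle\hat C\zeta,\zeta'\rangle=p^\top\zeta'_t\qquad\text{for all }\zeta'\in\mathcal Z. \tag{11}
$$

Taking $\zeta'=\zeta$ gives $\|\zeta\|\le\|p\|/\mu$.

Write $\xi_s$ for the state component of $\zeta_s$. The linear term involves only stage $t$, so $\zeta$ is an optimal undisturbed trajectory from stage $t+1$ on. Also, $\xi_{t+1}\in\mathcal V$, because this state is reached from zero. Hence $\|\zeta_s\|\lesssim g_{s-t-1}\|p\|$ for $s>t$. It follows that $\|\zeta_s\|\lesssim r^{s-t}\|p\|$ for all $s\ge t$.

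For $t\le s<T$, let $\delta^s$ vanish through stage $s$ and then follow any undisturbed trajectory that starts from $e_s$ at stage $s+1$. The sequence $\delta-\sum_s\delta^s$ belongs to $\mathcal Z$ and equals $\delta_t$ at stage $t$. Substituting it into (11) and using (10) gives

$$
p^\top\delta_t=-\sum_{s=t}^T\zeta_s^\top f_s-\sum_{s=t}^{T-1}\xi_{s+1}^\top\hat P_{s+1}e_s .
$$

Maximizing over unit vectors $p$ proves (8).

If $t=t_0$, then (10) shows that the trajectory $\zeta$ in the statement satisfies (11) with $p=\big(0,(\hat R_t+B^\top\hat P_{t+1}B)v\big)$. The last display is then (9). ∎

### B. Proof of Lemma 2 and Theorem 1

Under Algorithm 1,

$$
u_t-u_t^*=-K(x_t-x_t^*)+\nu_t,\qquad \nu_t=(\hat u_t-u_t^*)+K(\hat x_t-x_t^*).
$$

Apply (8) to the model at each time $t$, with $t_0=1$. Minkowski's inequality then gives

$$
\|\nu\|\lesssim\sum_{k\ge0}r^k(\hat E_k+\hat F_k). \tag{12}
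$$

The state error starts at zero and satisfies

$$
x_{t+1}-x_{t+1}^*=(A-BK)(x_t-x_t^*)+B\nu_t .
$$

Since $\|(A-BK)^k\|\le\tau\rho^k$, Young's inequality gives $\|z-z^*\|\lesssim\|\nu\|$. Together with (4), this proves Lemma 2.

For the plain estimates, $\hat E_k\le E_k$ and $\hat F_k\le F_k$ when $k\le W$. For $k>W$ the model uses the default data, so $\hat E_k,\hat F_k\lesssim D$. This proves (6) for Algorithm 1.

Now consider MPC with exact cost predictions. Let $\bar K_t$ be the stage-$t$ gain of the model at time $t$. The MPC input is affine in the state, so

$$
u_t-u_t^*=-\bar K_t(x_t-x_t^*)+\nu_t,
$$

where $\nu_t$ is now the input that MPC would choose at the state $x_t^*$, minus $u_t^*$. The tail of $z^*$ is optimal from $x_t^*$. Lemma 1 with $t_0=t$ therefore gives (12) again.

It remains to check stability, which is the argument of [1, Prop. 3]. Let $P_{s|t}$ denote the Riccati matrices of the model at time $t$. Passing from $t$ to $t+1$ can only replace a default cost by a true cost that is no larger. Thus $P_{t+1|t+1}\preceq P_{t+1|t}$, and Proposition 1(i) gives

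$$
(A-B\bar K_t)^\top P_{t+1|t+1}(A-B\bar K_t)\preceq\rho^2P_{t|t}.
$$

A product of $k$ consecutive closed-loop matrices therefore has norm at most $\tau\rho^k$. As before, $\|z-z^*\|\lesssim\|\nu\|$, which proves (6). ∎

### C. Proof of Proposition 2

We show that two slowly decaying cost sequences can be joined with only a constant loss. Gluing arguments of this kind are known for irreducible families of matrices [13], [14]. Here the matrices $L_t$ cannot be chosen independently, and we use the state weight at the junction to align the two pieces.

A *block* is a sequence of $k\ge1$ admissible stage costs. Let $\Phi^P$ be its closed-loop transition matrix under the terminal weight $P\in\mathcal P$. This matrix does not depend on the first state weight of the block.

**Lemma 3.** Each block has matrices $\Psi$ and $\Gamma\succeq0$, independent of $P$, such that $\Phi^P=(I+\Gamma P)^{-1}\Psi$, $\|\Gamma\|\lesssim1$, and

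$$
\|\Phi^Px\|\asymp\|\Psi x\|\qquad\text{for all }x\text{ and all }P\in\mathcal P. \tag{13}
$$

If $B^\top a\ne0$, then $a^\top\Gamma a>0$. If $k\ge n$ and $a\in\mathcal V$ is a unit vector, then $a^\top\Gamma a\gtrsim1$.

*Proof.* Stack the inputs in a vector $U$. From the initial state $x$, the running cost is $U^\top HU+2U^\top Yx$ plus a term independent of $U$, where $H\succ0$. The final state is $y=A^kx+NU$. With terminal cost $y^\top Py$, optimality means $HU+Yx+N^\top Py=0$. Hence $(I+\Gamma P)y=\Psi x$, where

$$
\Gamma=NH^{-1}N^\top,\qquad\Psi=A^k-NH^{-1}Y .
$$

We have

$$
a^\top\Gamma a=\max_{U\ne0}\frac{(a^\top NU)^2}{U^\top HU}.
$$

Here $U^\top HU$ and $NU$ are the running cost and the final state of the trajectory $z$ that starts from zero. Since $NU=[A\ B]z_k$ and $U^\top HU\ge\mu\|z_k\|^2$, we get $\|\Gamma\|\le\|[A\ B]\|^2/\mu$.

If $B^\top a\ne0$, using only the last input makes the quotient positive. If $k\ge n$, any unit $a\in\mathcal V$ can be reached using only the last $n$ inputs, at running cost $\lesssim1$. This proves the two lower bounds.

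Finally, $\|I+\Gamma P\|\lesssim1$. Its inverse $P^{-1/2}(I+P^{1/2}\Gamma P^{1/2})^{-1}P^{1/2}$ has norm at most $\tau$. This gives (13). ∎

Suppose that the block is followed by a second block with a terminal weight in $\mathcal P$. The cost-to-go matrix at the junction is $Q+P^+$, where $Q$ is the first state weight of the second block and $P^+$ does not depend on $Q$. For every admissible $Q$, we have $Q+P^+\in\mathcal P$.

**Lemma 4.** Suppose that $\sigma>0$. For every $x$ and every unit vector $a$, some admissible $Q$ satisfies

$$
|a^\top\Phi^{Q+P^+}x|\gtrsim(a^\top\Gamma a)\,\|\Psi x\| .
$$

*Proof.* Let $Q'=\frac12(Q_{\min}+Q_{\max})$ and $y'=\Phi^{Q'+P^+}x$. Choose a symmetric orthogonal matrix $O$ with $Oy'=\|y'\|a$; a reflection or the identity will do. Then $Q''=Q'+\sigma O$ is admissible.

Put $P''=Q''+P^+$ and $y''=\Phi^{P''}x$. Lemma 3 gives

$$
(I+\Gamma P'')(y'-y'')=\sigma\|y'\|\Gamma a .
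$$

Moreover,

$$
(I+\Gamma P'')^{-1}\Gamma=\Gamma^{1/2}\big(I+\Gamma^{1/2}P''\Gamma^{1/2}\big)^{-1}\Gamma^{1/2}\succeq\frac{\Gamma}{1+\|\Gamma\|\,\|P_{\max}\|}.
$$

Hence $a^\top(y'-y'')\gtrsim(a^\top\Gamma a)\|y'\|$. By (13), one of $Q'$ and $Q''$ has the required property. ∎

*Proof of Proposition 2.* Fix a unit vector $v$ with $ABv\ne0$.

*Nonvanishing.* We claim that for every $k\ge1$, some block of length $k$ has $\Psi Bv\ne0$. Each $L_t$ is an invertible matrix times $A$, which settles $k=1$.

Given such a block of length $k$, append one stage. Let $a$ be the unit vector along $A^\top ABv$. Then $B^\top a\ne0$, so $a^\top\Gamma a>0$. By Lemma 4, we can choose the new state weight so that the closed-loop state $y$ reached from $Bv$ at the junction has $a^\top y\ne0$. Thus $Ay\ne0$, and the next state is nonzero. This proves the claim. In particular, $g_k>0$ for all $k$.

*Gluing.* Take a block of length $k\ge n$ and a vector $x\in\mathcal V$. Append a block of length $l\ge1$ and a terminal weight that attain $g_l$, and call their transition matrix $\Phi_2$. Let $a\in\mathcal V$ be a top right singular vector of $\Phi_2|_{\mathcal V}$. Then $\|\Phi_2y\|\ge g_l|a^\top y|$ for all $y\in\mathcal V$.

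Choose the junction weight by Lemma 4. This does not change $\Phi_2$, and by Lemma 3,

$$
\|\Phi_2\Phi^{Q+P^+}x\|\gtrsim g_l\,\|\Psi x\|. \tag{14}
$$

By (13) and (14), there is a plant constant $c>0$ with $g_{k+l}\ge c\,g_kg_l$ for all $k\ge n$ and $l\ge1$. Thus $g_{jk}\ge c^{j-1}g_k^j$. Taking $j$th roots and letting $j\to\infty$ gives $\theta^k\ge c\,g_k>0$ for $k\ge n$. The finitely many smaller $k$ affect only the constant. Since $g_k\ge\theta^k$ by the definition of $\theta$, we obtain $g_k\asymp\theta^k$.

*One sequence for all stages.* There is a block of length $T-2$ whose transition matrix maps $Bv$ to a vector of norm $\gtrsim\theta^{T}$. For $T-2\le n$, this follows from nonvanishing, as there are finitely many cases. Otherwise, apply (14) with $x=Bv$, a fixed nonvanishing block of length $n$, and $l=T-2-n$.

Place this block on stages $2,\dots,T-1$, choose any admissible $C_1$, and set $Q_T=Q_{\max}$. By (13), this change of terminal weight loses only a constant factor. The vectors $\xi_s=\Phi(s,2)Bv$ lie in $\mathcal V$, so

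$$
\theta^T\lesssim\|\xi_T\|\le g_{T-s}\|\xi_s\|\lesssim\theta^{T-s}\|\xi_s\| .
$$

This proves (5). ∎

### D. Proof of Theorem 2

*Upper bound.* Put $\bar E_{W+1}=\bar F_{W+1}=\bar D$. For each $k\le W$, choose $j,j'\in\{k,\dots,W+1\}$ that minimize $\bar E_j$ and $\bar F_{j'}$. Run Algorithm 1 with

$$
\hat w_{t+k|t}=w_{t+k}^{(j)},\qquad\hat C_{t+k|t}=C_{t+k}^{(j')}.
$$

On every instance in $\mathcal I$, we have $\hat E_k\le\bar E_k^\downarrow$ and $\hat F_k\lesssim\bar F_k^\downarrow$ for all $k\ge0$. Lemma 2 gives the bound.

*Reduction to two instances.* For the lower bound we use the standard two-point argument. In each pair below, both instances have $x_1=0$, the same stage-1 data, and the same predictions at time 1. All later predictions are exact.

The input $u_1$ then has the same distribution in both instances. Let $u_1^*$ and $\hat u_1$ be their optimal first inputs. By (4), one of the two instances has

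$$
\mathbb E\,\mathrm{Regret}\ge\tfrac\mu4\|u_1^*-\hat u_1\|^2. \tag{15}
$$

Only the time-1 predictions of stages $s\le j+1$ contribute to $E_j$ and $F_j$.

Let $m_k$ stand for either $\bar E_k^\downarrow$ or $\bar F_k^\downarrow$. This sequence is nondecreasing and equals $\bar D$ for $k>W$. Put $a_1=m_1$ and $a_k=m_k-m_{k-1}$ for $2\le k\le W+1$. Then

$$
\sum_{k=1}^ja_k^2\le m_j^2\quad(j\le W+1),\qquad
\sum_{k=1}^{W+1}\theta^ka_k=(1-\theta)\sum_{k\ge1}\theta^km_k\gtrsim\sum_{k\ge0}\theta^km_k. \tag{16}
$$

The last step uses $m_0\le m_1$. Let $\hat C$ and $v$ be the costs and the vector of Proposition 2, and put $\xi_s=\hat\Phi(s,2)Bv$. Since $B_d$ has full row rank, every disturbance sequence below is realizable.

*Disturbance errors.* Take $m_k=\bar E_k^\downarrow$. Both instances have the costs $\hat C$, predicted exactly. All disturbance predictions at time 1 are zero. The first instance has no disturbances. In the second, the only disturbances are

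$$
w_{k+1}=a_k\frac{\hat P_{k+2}\xi_{k+2}}{\|\hat P_{k+2}\xi_{k+2}\|},\qquad1\le k\le W+1 .
$$

By (16), both instances belong to $\mathcal I$. By (9) and (5),

$$
\|u_1^*-\hat u_1\|\gtrsim\sum_{k=1}^{W+1}a_k\|\hat P_{k+2}\xi_{k+2}\|\gtrsim\sum_{k=1}^{W+1}\theta^ka_k .
$$

With (15) and (16), the minimax regret is $\gtrsim\big(\sum_{k\ge0}\theta^k\bar E_k^\downarrow\big)^2$.

*Cost errors.* Take $m_k=\bar F_k^\downarrow$. Either the even or the odd indices $k\in\{1,\dots,W+1\}$ carry at least half of $\sum_k\theta^ka_k$. Let $\mathcal S$ be the set of stages $s=k+1$ with $k$ of that parity.

For $s\in\mathcal S$, choose $Q_s\in\{Q_{\min},Q_{\max}\}$ such that

$$
q_s:=(\hat Q_s-Q_s)\xi_s\qquad\text{satisfies}\qquad\|q_s\|\ge\sigma\|\xi_s\| .
$$

This is possible because the two candidates for $q_s$ differ by $(Q_{\max}-Q_{\min})\xi_s$. Let all other cost matrices in $C$ equal those in $\hat C$.

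We now design the disturbances. Fix $\varepsilon>0$, and put

$$
y_s=\varepsilon a_{s-1}\frac{q_s}{\|q_s\|},\qquad\lambda_s=Q_sy_s\qquad(s\in\mathcal S).
$$

Let $\lambda_s=0$ for all other $s\le T+1$. Define $x_1^*=0$ and

$$
\begin{aligned}
x_s^*&=Q_s^{-1}(\lambda_s-A^\top\lambda_{s+1})&&(2\le s\le T),\\
u_s^*&=-R_s^{-1}B^\top\lambda_{s+1},\qquad w_s=x_{s+1}^*-Ax_s^*-Bu_s^*&&(1\le s<T).
\end{aligned}
$$

This trajectory is feasible for the disturbances $w$. For every $z'=(x',u')\in\mathcal Z$,

$$
\langle Cz^*,z'\rangle=\sum_{s=1}^{T-1}\lambda_{s+1}^\top\big(x'_{s+1}-Ax'_s-Bu'_s\big)=0 .
$$

Hence $z^*$ is optimal for $(w,C)$. No two stages of $\mathcal S$ are adjacent, so $x_s^*=y_s$ for $s\in\mathcal S$. Also, $\|w\|\lesssim\|\lambda\|\lesssim\varepsilon\bar D$.

The two instances have data $(w,\hat C)$ and $(w,C)$. In both, the disturbances are predicted exactly, and the cost predictions at time 1 are given by $\hat C$. The first instance has no prediction errors. In the second,

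$$
F_j^2\lesssim\varepsilon^2\sum_{k=1}^ja_k^2\le\varepsilon^2\bar F_j^2 .
$$

Both instances therefore belong to $\mathcal I$ when $\varepsilon$ is a sufficiently small plant constant. By (9) and (5),

$$
\|u_1^*-\hat u_1\|\gtrsim\sum_{s\in\mathcal S}\xi_s^\top(\hat Q_s-Q_s)y_s
=\varepsilon\sum_{s\in\mathcal S}a_{s-1}\|q_s\|\gtrsim\sum_{k=1}^{W+1}\theta^ka_k .
$$

Thus the minimax regret is also $\gtrsim\big(\sum_{k\ge0}\theta^k\bar F_k^\downarrow\big)^2$. The larger of the two squared sums is at least $\mathcal B(\bar D,\bar E,\bar F)/4$. ∎

**Remark 1.** Fix $1\le k\le W$ and $\eta\in(0,1]$. In the last construction, take $\mathcal S=\{k+1\}$ and $a_k=\bar D$, and move $Q_{k+1}$ only a fraction $\eta$ of the way from $\hat Q_{k+1}$ to the chosen endpoint. Then $\|q_{k+1}\|\gtrsim\eta\theta^k$. A single cost prediction at lead $k$, with error $O(\eta)$ in matrix norm, can therefore force regret $\gtrsim\theta^{2k}\eta^2\bar D^2$.

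### E. Proof of Theorem 3

*Part (a).* Projection does not increase any $E_j$, and $\mathcal B$ is nondecreasing in each $E_j$. We may therefore assume that all disturbance predictions have norm at most $b$. We treat the two kinds of error together. Let

$$
\ell_{j,s}=\|w_s^{(j)}-w_s\|^2\qquad\text{or}\qquad\ell_{j,s}=\|(C_s^{(j)}-C_s)z_s^*\|^2,
$$

and let $S_j(t)$ be the corresponding score. Put $\Lambda_j(s)=\sum_{i\le s}\ell_{j,i}$. By Proposition 1(iii), $0\le\ell_{j,s}\lesssim b^2$.

For disturbances, $S_j(t)=\Lambda_j(t-1)$. For costs, apply (8) at a stage $s<t$ to the data that define $\tilde z^{\,t}$. The errors $e_i$ and $f_i$ vanish for $i<t$ and have norm $\lesssim b$ afterwards. Hence $\|\tilde z_s^{\,t}-z_s^*\|\lesssim br^{t-s}$, and

$$
|S_j(t)-\Lambda_j(t-1)|\lesssim b^2\sum_{s<t}r^{t-s}\lesssim b^2 .
$$

Fix $k\le W$ and put $\beta=(k+1)b^2$. In both cases there is a plant constant $c_0$ such that

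$$
|S_j(t)-\Lambda_j(t+k)|\le c_0\beta\qquad\text{whenever }t+k\le T .
$$

Let $p_t(j)$, $k\le j\le W+1$, be the weights that Algorithm 2 uses for stage $t+k$. Define

$$
Z_s=\sum_{j=k}^{W+1}e^{-\Lambda_j(s)/\beta},\qquad p_s^*(j)=e^{-\Lambda_j(s)/\beta}/Z_s .
$$

The previous estimate gives $p_t(j)\le e^{2c_0}p_{t+k}^*(j)$. By Jensen's inequality,

$$
\frac{Z_{s-1}}{Z_s}=\sum_jp_s^*(j)e^{\ell_{j,s}/\beta}\ge\exp\Big(\frac1\beta\sum_jp_s^*(j)\ell_{j,s}\Big).
$$

Taking logarithms and summing over $s$,

$$
\sum_{s=1}^T\sum_jp_s^*(j)\ell_{j,s}\le\beta\log\frac{Z_0}{Z_T}\le\min_{k\le j\le W+1}\Lambda_j(T)+\beta\log(W+2).
$$

Both losses are convex in the prediction. The averaged estimate of stage $t+k$ thus has loss at most $\sum_jp_t(j)\ell_{j,t+k}$. Since $\Lambda_j(T)$ equals $E_j^2$ or $F_j^2$, we conclude that

$$
\hat E_k+\hat F_k\lesssim E_k^\downarrow+F_k^\downarrow+b\sqrt{(k+1)\log(W+2)} .
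$$

This also holds for $k>W$, where the default data are used. The averaged stage costs are admissible, and the averaged terminal weights lie in $\mathcal P$. Lemma 2 and $\sum_kr^k\sqrt{k+1}\lesssim1$ complete the proof of (a).

*Part (b).* Fix any admissible costs, predicted exactly, and let $x_1=0$. For $2\le s<T$,

$$
G_{s-1,s}=(R_{s-1}+B^\top P_sB)^{-1}(L_sB)^\top P_{s+1},\qquad
L_sB=(I+BR_s^{-1}B^\top P_{s+1})^{-1}AB .
$$

Since $AB\ne0$, there is a unit vector $v_s$ with $\|G_{s-1,s}v_s\|\gtrsim1$.

Let $W\ge4$ and $h=\lfloor\log_2(W/2)\rfloor$. On the $h$ stages $s=W+2,\dots,W+h+1$, let $w_s=\omega_sbv_s$, where the $\omega_s$ are independent uniform signs. All other disturbances are zero.

Assign the $2^h$ sign patterns bijectively to the leads $j=W-2^h+1,\dots,W$. For each of these leads and stages, let $w_{s|s-j}$ be the value that $w_s$ takes under the pattern assigned to $j$. All other disturbance predictions are zero. The predictions thus do not depend on $\omega$.

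For every $\omega$, some lead $j>W/2$ has $E_j=0$. Also, $F_k=0$ for $k\le W$, and $D^2=hb^2$. Hence

$$
\mathcal B(D,E,F)\lesssim\theta^Whb^2 .
$$

On the other hand, (4) and Proposition 1(ii) give

$$
\mathrm{Regret}\gtrsim\sum_{t<T}\big\|u_t-u_t^*+K_t(x_t-x_t^*)\big\|^2
=\sum_{t<T}\Big\|u_t+K_tx_t+\sum_{i=t}^{T-1}G_{t,i}w_i\Big\|^2 .
$$

Fix one of the $h$ stages $s$ and consider the term $t=s-1$. Condition on the other signs and on the controller's randomness. Every summand inside the norm is then fixed, except $\omega_sbG_{s-1,s}v_s$. The term therefore has expectation at least $b^2\|G_{s-1,s}v_s\|^2\gtrsim b^2$.

Consequently, there are plant constants $c_1,c_2>0$ such that

$$
\mathbb E\big[\mathrm{Regret}-M\,\mathcal B(D,E,F)\big]\ge(c_1-c_2M\theta^W)\,hb^2 .
$$

For sufficiently large $W$, the right side is at least $\frac{c_1}{2}b^2\log W$. Some sign pattern attains at least this average, and it gives the required instance. ∎
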